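# Sharp Conditions on the Growth Penalty in Unbalanced Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced dynamic optimal transport (UDOT) models a population that moves and changes size, and its growth penalty $\Psi$ expresses the modeller's prior. Ying et al. (2026a) proved that concave penalties separate growth from transport. They also proved that $\Psi''\ge\kappa>0$ makes the travelling Dirac cost convex up to distance $\pi\sqrt{\kappa/2}$. We replace both sufficient conditions by exact ones. First, we characterize the penalties that separate growth from transport, and prove a separation rate for all near-minimizers. Second, for regular convex penalties we determine the exact radius of convexity. It is positive if and only if $\Psi$ grows at least quadratically. For the three standard branching penalties, convexity fails at every positive distance. For a class of penalties that restrict growth rates to $[-\log4,\log4]$, it holds at every distance, and the constant $\log4$ is optimal.

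## 1 Introduction

Snapshots of a cell population differ because cells change state, divide and die. UDOT interpolates such snapshots by minimizing kinetic energy plus a penalty $\Psi$ on the growth rate. A useful penalty must let growth and motion occur together, and it must lead to a tractable optimization problem.

Ying et al. (2026a) address these requirements in the theory behind their solver SUDO. Their Theorem 3.1 shows that penalties concave on each side of the preferred rate fail the first. Their Theorems 4.3 and 4.4 show that the static problem built from travelling Diracs is convex if $\Psi''\ge\kappa>0$ and the domain has diameter at most $\pi\sqrt{\kappa/2}$.

These results leave many penalties undecided. Some are neither convex nor concave. Others, including the branching penalties that motivate SUDO, are convex but not uniformly convex. Even for uniformly convex penalties, the diameter bound may be far from necessary. We prove the following.

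- Growth and transport separate for all data exactly when the smallest cost per unit of growth, and per unit of decay, is approached at infinite rate. The overlap of the two is then $O(\sqrt\varepsilon)$ for every $\varepsilon$-optimal flow (Theorem 3.1).
- The radius of convexity equals the infimal length of an unstable solution of an integrable planar ODE (Theorem 4.1).
- Quadratic growth of $\Psi$ is necessary and sufficient for this radius to be positive (Theorem 4.2).
- The radius can exceed the known bound by an arbitrary factor, and can be infinite (Theorem 4.3).

## 2 Related works

### 2.1 Unbalanced Optimal Transport

The quadratic penalty $\delta^2g^2$ gives the Wasserstein–Fisher–Rao (WFR) metric, whose Dirac cost and threshold $\pi\delta$ are explicit (Chizat et al., 2018a; Liero et al., 2018). For more general costs, Chizat et al. (2018b) proved a Hamilton–Jacobi duality and an equivalence with semi-couplings. Savaré and Sodini (2024) study the convex relaxation of Dirac costs. Cao et al. (2026) and Wu and Rantzer (2026) extend the equivalences between formulations to branching and controlled dynamics. Our question is when the cost of a single travelling Dirac is already convex. The best general answer we know is that of Ying et al. (2026a).

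### 2.2 Linear and Concave Penalties

The penalty $|g|$ leads to optimal partial transport (Piccoli and Rossi, 2016; Chizat et al., 2018b). Ying et al. (2026a) treat concave penalties through their convex envelope and an exponential rescaling of mass. We use this rescaling and the link with partial transport. The rate and the converse are new, as far as we know.

### 2.3 Travelling Diracs and Contact Dynamics

The Euler–Lagrange equations for general $\Psi$ appear in Ying et al. (2026a,b). We use their contact Hamiltonian form together with Herglotz's variational principle (Cannarsa et al., 2018; Wang et al., 2017). Testa et al. (2026) also apply contact geometry to unbalanced transport. The second-order tools are those of Jacobi and Sturm. Two further devices come from the study of nonlinear oscillators: time-map estimates (Opial, 1961) and the quotient $H/H'^2$ (Chicone, 1987).

## 3 Preliminaries

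**Unbalanced Dynamic Optimal Transport.** Let $\mathcal X\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $\mu_0,\mu_1\in L^1(\mathcal X)$ be nonnegative, and write $|\mu|$ for total mass. A *flow* is a Borel triple $(\rho,u,g)$ with $\rho\ge0$ and $\rho,\rho u,\rho g\in L^1([0,1]\times\mathcal X)$ such that, for all $C^1$ functions $\varphi$,

$$\int\varphi(1,\cdot)\mu_1-\int\varphi(0,\cdot)\mu_0=\iint(\partial_t\varphi+u\cdot\nabla\varphi+g\varphi)\rho. \tag{1}$$

Its action is $\mathcal A=\iint\frac12(|u|^2+\Psi(g))\rho$. The infimum over flows is $\mathrm{UDOT}(\mu_0,\mu_1)$.

**Growth Penalties.** The penalty $\Psi:\mathbb R\to[0,\infty]$ is lower semicontinuous, vanishes only at $g_0$, and is finite somewhere on each side of $g_0$. Put $L=\Psi/2$, $H(z)=\sup_g\{gz-L(g)\}$, and

$$\lambda_\pm=\inf_{h>0}\frac{L(g_0\pm h)}h,\qquad \lambda_\pm^\infty=\liminf_{h\to\infty}\frac{L(g_0\pm h)}h .$$

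**Separation of Growth and Transport.** Minimizers need not exist, so we consider all flows. Define the *excess* and the *overlap* of a flow by

$$\varepsilon=\mathcal A-\mathrm{UDOT}(\mu_0,\mu_1),\qquad \mathcal O=\iint\min\{|g-g_0|,|u|^2\}\,\rho .$$

The overlap vanishes exactly when $(g-g_0)u=0$ holds $\rho$-a.e., which is separation in the sense of Ying et al. (2026a).

**Theorem 3.1.**

1. *If $\lambda_+=\lambda_+^\infty$ and $\lambda_-=\lambda_-^\infty$, there is $K=K(\Psi)$ such that every flow between any marginals satisfies $\mathcal O\le K(\varepsilon+\sqrt{|\mu_0|\varepsilon})$.*
2. *Otherwise, there are $\eta>0$ and marginals of finite cost such that every flow between them satisfies $\mathcal O+\varepsilon\ge\eta$.*

See Appendix A.1. The first case contains every penalty concave on both sides of $g_0$. It also contains $\log(1+g^2)$ and $|g|(2+\sin g)$. The second contains every strictly convex penalty, and nonconvex ones such as $\sqrt{|g|}+g^2$.

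## 4 Travelling Dirac and Static Form

A *path* is a pair $(u,m)$, where $u\in L^2(0,1)$ is a scalar velocity and $m>0$ is absolutely continuous. The travelling Dirac cost at distance $d$ is

$$C_d(m_0,m_1)=\inf\Big\{A[u,m]:\int_0^1u=d,\ m(0)=m_0,\ m(1)=m_1\Big\},$$

where $A[u,m]=\int_0^1\big(\tfrac12u^2+L(\dot m/m)\big)m\,dt$. The static objective in SUDO is

$$\mathcal J(\gamma_0,\gamma_1)=\int_{\mathcal X^2}C_{|x-y|}\big(\gamma_0(x,y),\gamma_1(x,y)\big)\,dx\,dy .$$

By homogeneity, convexity and sublinearity of $C_d$ are both equivalent to convexity of $f_d(r)=C_d(1,r)$. Define the *radius of convexity*

$$d^*=\sup\{R\ge0:\ C_d\text{ is convex for all }d\le R\}.$$

Call $\Psi$ *regular* if it is convex and $H$ is finite, strictly convex and $C^2$. This includes all $C^2$ penalties on $\mathbb R$ with $\Psi''\ge\kappa>0$. It also includes the only-growth, only-death and no-preference penalties from Baradat and Lavenant (2021), for which $H(z)$ is $e^z-1$, $e^{-z}-1$ and $\cosh z-1$. Write $H'(\mathbb R)=(g_-,g_+)$ and $I=(e^{g_-},e^{g_+})$.

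An *extremal* is a solution on $[0,1]$ of

$$\dot\phi=\tfrac12p^2-H(\phi),\qquad \dot p=-H'(\phi)p,\qquad p>0. \tag{2}$$

It defines the path $u=p$, $m=p(0)/p$, with *length* $\Lambda=\int_0^1p$ and *ratio* $r=p(0)/p(1)\in I$.

Differentiation shows that $c=p/2+H(\phi)/p$ is constant. Use the position $x=\int_0^tp$ as a variable along the extremal, and write $\phi'=d\phi/dx$. Then

$$p=c+\phi',\qquad \phi''=-H'(\phi),\qquad \phi'^2+2H(\phi)=c^2. \tag{3}$$

Thus (2) is solvable by quadratures. Call the extremal *unstable* if the solution of

$$J''+H''(\phi)J=0,\qquad J(0)=0,\quad J'(0)=1 \tag{4}$$

has a zero in $(0,\Lambda)$, and *stable* otherwise. Let $\ell\in[0,\infty]$ be the infimum of the lengths of unstable extremals.

**Theorem 4.1.** *For every regular penalty, $d^*=\ell$. If $0<d<d^*$ and $r\in I$, then $C_d(1,r)$ is attained, and its minimizers are exactly the extremals of length $d$ and ratio $r$. The functional $\mathcal J$ is convex on pairs of positive densities if and only if $\operatorname{diam}\mathcal X\le d^*$.*

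See Appendix A.2. If $\Psi''\ge\kappa$, then $H''\le2/\kappa$, and Sturm comparison recovers the bound $d^*\ge\pi\sqrt{\kappa/2}$. The next theorem identifies the hypothesis that is needed for a positive radius.

**Theorem 4.2.** *Let $\Psi$ be regular and put $\sigma=\liminf_{|g|\to\infty}\Psi(g)/g^2$. Then $d^*>0$ if and only if $\sigma>0$. Moreover, $C_d$ is nonconvex for every $d>\pi\sqrt\sigma$.*

See Appendix A.3. The three branching penalties have $\sigma=0$, so their costs are nonconvex for every $d>0$, and multiplying $\Psi$ by a constant does not help. Ying et al. (2026a) suggest adding a quadratic wall at large rates. Theorem 4.2 shows that a wall of at least that strength is necessary.

**Theorem 4.3.** *Let $\Psi$ be regular with $g_0=0$. If $\Psi(g)/|g|$ is convex on each half-line, then*

$$d^*\ge\frac34\inf_{|g|>\log4}\frac{\sqrt{\Psi(g)}}{|g|}.$$

*In particular, $d^*=\infty$ if such a penalty is infinite outside $[-\log4,\log4]$. Conversely, $d^*<\infty$ whenever $\Psi(G)$ and $\Psi(-G)$ are finite for some $G>\log4$.*

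See Appendix A.4. The table compares these results with the earlier bound.

| Penalty | Ying et al. (2026a) | This paper |
|---|---|---|
| $\epsilon g^2+g^4$, $\epsilon>0$ | $d^*\ge\pi\sqrt\epsilon$ | $d^*>1$ for every $\epsilon$ |
| $-\log(1-g^2/G^2)$ on $(-G,G)$ | $d^*\ge\pi/G$ | $d^*=\infty$ iff $G\le\log4$ |
| Branching penalties | not covered | nonconvex for all $d>0$ |

## 5 Conclusion

We have characterized the penalties that separate growth from transport and determined the radius of convexity of the travelling Dirac cost. Below that radius, optimal paths can be computed by integrating (2).

Two limitations remain. Section 4 assumes regularity, which excludes penalties with affine pieces. The results also concern deterministic dynamics only.

## A Proofs

### A.1 Proof of Theorem 3.1

**Case 1.** *If $\lambda_\pm=\lambda_\pm^\infty$, then $\mathcal O\le K(\varepsilon+\sqrt{|\mu_0|\varepsilon})$.*

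Put $h=g-g_0$, $\hat\rho=e^{-g_0t}\rho$ and $\hat\mu_1=e^{-g_0}\mu_1$, so that $\partial_t\hat\rho+\nabla\cdot(\hat\rho u)=h\hat\rho$. Let $w=\min\{1,e^{g_0}\}$ and $k=(2\int_0^1e^{-g_0t}dt)^{-1}$. Define

$$P(\nu_0,\nu_1)=\min_\pi\Big\{k\int|x-y|^2d\pi+w\lambda_-(|\nu_0|-|\pi|)+w\lambda_+(|\nu_1|-|\pi|)\Big\},$$

where $\pi\ge0$ has marginals $\pi_0\le\nu_0$ and $\pi_1\le\nu_1$.

*Step 1: $\mathrm{UDOT}(\mu_0,\mu_1)\le P(\mu_0,\hat\mu_1)$.* Fix $\delta>0$. There is a sequence $h_j\to\infty$ with $L(g_0+h_j)\le(\lambda_++\delta)h_j$. To raise a value $\hat\rho(x)>0$ to a prescribed larger value within time $\delta$, use the first sufficiently large rate $h_j$, and then the rate $h=0$. To start from zero, concatenate infinitely many such doublings, allotting time $2^{-i}\delta$ to the $i$-th from the end. Apart from the factor $e^{g_0t}$, the cost is at most $\lambda_++\delta$ per unit added. Decreases are treated in the same way. These changes are monotone in $t$ and measurable in $x$.

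Let $\pi$ attain $P(\mu_0,\hat\mu_1)$, and suppose $g_0\ge0$. During $[0,\delta]$, change $\hat\rho$ at rest from $\mu_0$ to $\pi_0+\hat\mu_1-\pi_1$. During $[\delta,1]$, set $h=0$, keep $\hat\mu_1-\pi_1$ at rest, and move $\pi_0$ to $\pi_1$ according to $\pi$. Use straight segments with speed proportional to $e^{-g_0t}$.

The plan $\pi$ is optimal for the quadratic cost between its absolutely continuous marginals. Its interpolants are therefore absolutely continuous (McCann, 1997). Averaging velocities at a common position can only lower the kinetic energy. We obtain flows whose actions have upper limit at most $P(\mu_0,\hat\mu_1)$ as $\delta\to0$. If $g_0<0$, transport first, and then change $\pi_1+\mu_0-\pi_0$ into $\hat\mu_1$ during $[1-\delta,1]$.

If $\lambda_++\lambda_-=0$, then $P=0$ and $\mathcal O\le2\mathcal A=2\varepsilon$. Assume from now on that $\lambda_++\lambda_->0$.

*Step 2: smooth fields.* Define

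$$\mathcal B=\iint\big(\tfrac12e^{g_0t}|u|^2+w\lambda_+h^++w\lambda_-h^-\big)\hat\rho,\qquad \hat{\mathcal O}=\iint\min\{|h|,|u|^2\}\hat\rho .$$

Then $\mathcal B\le\mathcal A$. Suppose that $u,h\in L^1(0,1;C^1_b(\mathbb R^n))$. Let $X(t,x)$ be the flow map of $u$ and put $m(t,x)=\exp\int_0^th(s,X(s,x))ds$. The method of characteristics gives $\hat\rho_t=X(t)_\#(m(t)\hat\rho_0)$.

For each $x$, put $\underline m=\min_tm\le1$ and

$$e=\int(\dot m)^-dt-(1-\underline m)=\int(\dot m)^+dt-(m(1)-\underline m)\ge0.$$

The plan $(\mathrm{id},X(1))_\#(\underline m\hat\rho_0)$ is admissible for $P(\hat\rho_0,\hat\rho_1)$. Cauchy–Schwarz gives $\frac12\int e^{g_0t}|\dot X|^2dt\ge k|X(1)-x|^2$. Hence

$$\mathcal B-P(\hat\rho_0,\hat\rho_1)\ge w\int\Big[(\lambda_++\lambda_-)e+\frac12\int(m-\underline m)|\dot X|^2dt\Big]\hat\rho_0 .$$

Fix $\theta>0$ and put $y=(1+\theta)\underline m$. The total variation of $m$ is $1+m(1)-2\underline m+2e$. Its variation on $\{m>y\}$ is at least $1+m(1)-2y$. Its variation on $\{m\le y\}$ is therefore at most $2\theta+2e$. On $\{m>y\}$ we have $m\le(1+1/\theta)(m-\underline m)$. Thus

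$$\int\min\{|\dot m|,m|\dot X|^2\}dt\le2\theta+2e+(1+1/\theta)\int(m-\underline m)|\dot X|^2dt .$$

Integrating against $\hat\rho_0$ gives, with $K_1=K_1(\Psi)$,

$$\hat{\mathcal O}\le2\theta|\hat\rho_0|+K_1(1+1/\theta)\big(\mathcal B-P(\hat\rho_0,\hat\rho_1)\big). \tag{5}$$

*Step 3: arbitrary flows.* Extend $\hat\rho,\hat\rho u,\hat\rho h$ by zero, and convolve them in space with a standard mollifier of radius $\delta<1$. Add $\delta\chi$ to the density, where $\chi\in C_c^\infty(\mathbb R^n)$ is nonnegative and equals one on the unit neighbourhood of $\mathcal X$. The continuity equation is preserved, and Step 2 applies to the resulting fields.

By Jensen's inequality, this operation does not increase $\mathcal B$. As $\delta\to0$, the quantity $\hat{\mathcal O}$ is lower semicontinuous by Fatou's lemma. So is $P$, by weak compactness of the optimal plans. Hence (5) holds for the original flow.

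By Step 1, $\mathcal B-P(\mu_0,\hat\mu_1)\le\varepsilon$. Minimize (5) over $\theta$ and use $\mathcal O\le e^{|g_0|}\hat{\mathcal O}$.

**Case 2.** *Otherwise, $\mathcal O+\varepsilon\ge\eta$ for suitable marginals.*

After reversing time if necessary, $\lambda_+<\lambda_+^\infty$. For $z$ in a compact subset of $(0,\lambda_+^\infty)$, there are constants $\eta_0,K_0>0$ with

$$L(g)-gz\ge\eta_0|g|-K_0. \tag{6}$$

So $H$ is finite on this interval and its defining supremum is attained. Wherever $H$ is differentiable, the maximizer is $H'(z)$. Since $H(0)=0$ and $H(z)\ge g_0z$, convexity makes $H$ locally Lipschitz on $[0,\lambda_+^\infty)$.

For $z>\lambda_+$ we have $H(z)>g_0z$. Choose $z_0\in(\lambda_+,\lambda_+^\infty)$ with $H(z_0)\ne0$. Such a point exists: if $H$ vanished on this interval, the maximizer would be $0$, forcing $L(0)=0$ and $g_0=0$, which contradicts $H(z)>g_0z$.

Put $t_0=0$ if $H(z_0)>0$, and $t_0=1$ otherwise. Consider

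$$\dot Z=\frac{-2H(Z)}{1+\sqrt{1-2\delta^2H(Z)}},\qquad Z(t_0)=z_0.$$

For $\delta=0$, the solution stays in $(0,z_0]$ on $[0,1]$ and has $\dot Z\ne0$, by ODE uniqueness. For small $\delta>0$, it therefore exists on a fixed neighbourhood of $[0,1]$, stays in a compact subset of $(0,\lambda_+^\infty)$, and has $\dot Z\ne0$. The function $\varphi(t,x)=Z(t-\delta x_1)$ is $C^{1,1}$ and satisfies

$$\partial_t\varphi+\tfrac12|\nabla\varphi|^2+H(\varphi)=0,\qquad \nabla\varphi\ne0 .$$

By (1), every flow satisfies

$$\mathcal A=\int\varphi(1,\cdot)\mu_1-\int\varphi(0,\cdot)\mu_0+\iint E\rho,$$

where $E=\tfrac12|u-\nabla\varphi|^2+L(g)+H(\varphi)-g\varphi\ge0$.

Let $\mu_0$ be uniform on a closed ball in the interior of $\mathcal X$. Evolve it with $u=\nabla\varphi$ and $g=H'(\varphi)$, using the right derivative, and call the result $\mu_1$. The velocity is Lipschitz and $O(\delta)$, so the mass remains absolutely continuous and inside $\mathcal X$. Since $\partial_t\varphi\neq0$ and $H$ has only countably many corners, $E=0$ a.e. for this flow. Consequently, every flow between these marginals has $\varepsilon=\iint E\rho$.

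For small $\delta$, there is a closed interval $W\subset[0,1]$ with endpoint $t_0$ such that $H(\varphi)-g_0\varphi>0$ on $W\times\mathcal X$. On this set, $E$ is bounded away from zero whenever $|u|$ or $|g-g_0|$ is small enough. Together with (6), this gives $\eta_1>0$ such that

$$E+\min\{|g-g_0|,|u|^2\}\ge\eta_1(1+|g|)\quad\text{on }W\times\mathcal X .$$

Finally, test (1) with a function of time that equals one at $t_0$ and vanishes outside $W$. This yields

$$0<|\mu_{t_0}|\le K_2\int_W\int(1+|g|)\rho\le \frac{K_2}{\eta_1}(\varepsilon+\mathcal O).\qquad\square$$

### A.2 Proof of Theorem 4.1

For an extremal, write $a=\phi(0)$, $b=\phi(1)$ and $q=p(0)$. We begin with five elementary facts.

**(F1) Calibration.** Let $(u,m)$ be a path, and suppose $\dot\psi\le\frac12u^2-H(\psi)$ on $[s,t]$. Fenchel's inequality shows that the action on $[s,t]$ is at least $m(t)\psi(t)-m(s)\psi(s)$. Equality holds if $\dot\psi=\frac12u^2-H(\psi)$ and $\dot m=H'(\psi)m$. In particular, an extremal has action $br-a$.

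Call an extremal *supporting* if $f_\Lambda(s)\ge bs-a$ for all $s>0$. It is then a minimizer, and this line supports $f_\Lambda$ at $r$.

**(F2) Turning points.** The function $\phi'$ solves the differential equation in (4). It is nontrivial, because $\phi'=\phi''=0$ would give $H(\phi)=p^2/2>0$ at a minimum of $H$, whereas $H(0)=0$. Call its zeros *turning points*.

By Sturm separation, an unstable extremal has an interior turning point, and a stable one has at most one. By Sturm comparison, an unstable extremal has $\Lambda^2\max H''(\phi)\ge\pi^2$.

Also $\phi'^2\le c^2-2g_0\phi$. Hence bounds on $c$, $\Lambda$ and one value of $\phi$ give bounds on the whole extremal.

**(F3) Reversal.** The map $(\phi,p)(t)\mapsto(-\phi,p)(1-t)$ takes extremals for $\Psi$ to extremals for $\Psi(-\cdot)$. It sends $(a,b,r)$ to $(-b,-a,1/r)$. It preserves length, stability and the supporting property.

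**(F4) Dependence on $d$.** Rescaling $u$ shows that $f_d(s)$ is an infimum of nonnegative nondecreasing affine functions of $d^2$. It is therefore continuous in $d\ge0$ or identically infinite. The function $f_0$ is convex, because $A[0,m]$ is convex in $m$.

The function $f_d$ is finite on $I$ and infinite outside $\bar I$. At an endpoint of $I$, only a constant growth rate is possible. Comparison with nearby constant rates shows that the endpoint value is at least the upper limit from $I$. So convexity need only be checked on $I$.

**(F5) Resting solutions.** Let $\alpha_a$ and $\beta_b$ solve $\dot z=-H(z)$ with $\alpha_a(0)=a$ and $\beta_b(1)=b$. Since $H(z)\ge g_0z$, forward blow-up can only be towards $-\infty$. When it occurs, it occurs at time $\int_{-\infty}^adz/H(z)$.

Thus $\alpha_a$ exists on $[0,\tau]$ exactly when $a>a_\tau$, where $a_\tau$ is either identically $-\infty$ or finite and strictly increasing in $\tau$. Likewise, $\beta_b$ exists on $[1-\tau,1]$ exactly when $b<b_\tau$. Put

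$$V(r)=\min\{rb_1-a_{1/2},\ rb_{1/2}-a_1\}.$$

If $a_1$ and $b_1$ are finite, then $V(r)>rb_1-a_1$. Otherwise $V(r)=\infty$.

**Lemma A.1.** *Supporting extremals are stable.*

*Proof.* On an unstable extremal, Jacobi's theorem gives $\eta\in C_c^\infty(0,\Lambda)$ with $Q=\int(\eta'^2-H''(\phi)\eta^2)dx<0$. Set $\psi=\phi+\epsilon p\eta$ and $u=\sqrt{2(\dot\psi+H(\psi))}$. By (2),

$$u^2=p^2\big(1+2\epsilon\eta'+\epsilon^2H''(\phi)\eta^2+o(\epsilon^2)\big).$$

Hence $\int u\,dt=\Lambda-\epsilon^2Q/2+o(\epsilon^2)>\Lambda$ for small $\epsilon\neq0$. Let $\dot m=H'(\psi)m$ and $m(0)=1$. By (F1), $A[u,m]=bm(1)-a$. Scaling $u$ down to have integral $\Lambda$ strictly lowers the action, so the extremal is not supporting. $\square$

**Lemma A.2.** *If an extremal has $a>a_1$ and $b<b_1$, there is a supporting extremal with the same $a$ and the same length. Its first component lies between $\alpha_a$ and $\beta_b$.*

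*Proof.* For $u\in L^2$, let $\phi_u$ solve $\dot\phi_u=\frac12u^2-H(\phi_u)$ with $\phi_u(0)=a$. It exists on $[0,1]$, since $\phi_u\ge\alpha_a$ and $\dot\phi_u\le\frac12u^2-g_0\phi_u$.

Minimize $\phi_u(1)$ subject to $\int u=\Lambda$. As $u=p$ is admissible, we may take a minimizing sequence with $\phi_{u_j}(1)\le b$. Comparison gives $\alpha_a\le\phi_{u_j}\le\beta_b$. The equation then bounds $u_j$ in $L^2$, so a subsequence converges weakly to some $u$.

Let $h_j$ be the difference quotient of $H$ between $\phi_{u_j}$ and $\phi_u$, and put $k_j(t)=\exp(-\int_t^1h_j)$. Then

$$\phi_{u_j}(1)-\phi_u(1)=\tfrac12\int(u_j^2-u^2)k_j\ge\int u(u_j-u)k_j .$$

The $k_j$ are bounded and equi-Lipschitz, so the last integral tends to zero. Thus $u$ is a minimizer.

The derivative of $\phi_u(1)$ in a direction $v$ is $\int uvm/m(1)$, where $m(t)=\exp\int_0^tH'(\phi_u)$. Hence $um$ is a positive constant, and $(\phi_u,u)$ is an extremal. For any path $(v,n)$ with $\int v=\Lambda$ and $n(0)=1$, (F1) gives

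$$A[v,n]\ge n(1)\phi_v(1)-a\ge n(1)\phi_u(1)-a.\qquad\square$$

**Lemma A.3.** *Every extremal of length $d<\ell$ has $a>a_1$ and $b<b_1$, and is supporting.*

*Proof.* Fix $a$ and differentiate (2) in $q$. The function $Y=(\partial_q\phi)/p$ satisfies $\dot Y=\partial_qp$ and $Y''+H''(\phi)Y=0$, with $Y(0)=0$ and $Y'(0)=1/q$. Therefore

$$\partial_q\phi(t)=\frac{p(t)J(x(t))}{q},\qquad \partial_q\Lambda=\frac{J(\Lambda)}{q},\qquad \partial_qb=p(1)\,\partial_q\Lambda . \tag{7}$$

These derivatives are nonnegative while $\Lambda<\ell$. As we decrease $q$, the length thus remains at most $d$. By (F2), the solutions remain bounded as $q$ approaches any positive value. So all smaller positive initial speeds give extremals on $[0,1]$, and both $\Lambda$ and $\phi(t)$ are nondecreasing in the initial speed.

Suppose $a<a_1$. Then $\alpha_a$ blows up at a time $T<1$. Fix $T'\in(T,1)$. Along the family just constructed, $\phi$ is uniformly bounded above, so $\dot p\ge-Kp$ for some $K\ge0$. Together with $\int p\le d$, this gives a uniform bound on $p$ over $[0,T']$.

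Choose $N$ so large that $\dot\phi\le-H(\phi)/2$ whenever $t\le T'$ and $\phi\le-N$, and that $2\int_{-\infty}^{-N}dz/H<T'-T$. For a small initial speed, continuous dependence brings $\phi$ below $-N$ before time $T$. It then blows up before $T'$, a contradiction.

Hence $a\ge a_1$. The same holds for all nearby initial data, so $a>a_1$. Reversal gives $b<b_1$.

Lemma A.2 now provides a supporting extremal of length $d$ with data $(a,\tilde q)$. The length is nondecreasing on $(0,\max\{q,\tilde q\}]$, so it is constant between $q$ and $\tilde q$. By (7), the two extremals have the same $b$. The original one is therefore supporting. $\square$

**Lemma A.4.** *Let $d>0$ and $r\in I$. If $f_d(r)<V(r)$, a minimizer exists. Every minimizer is an extremal. If a line $bs-a$ supports $f_d$ at $r$, this extremal has end values $a$ and $b$.*

*Proof.* Take a minimizing sequence $(u_j,m_j)$. For all $K>0$,

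$$K|g|\le L(g)+\max\{H(K),H(-K)\}.$$

With $K=1$, Gronwall's lemma bounds $m_j$. Large $K$ then shows that $\dot m_j$ is equi-integrable. Along a subsequence, $m_j\to m$ uniformly and weakly in $W^{1,1}$.

Suppose $m(t)=0$ for some $t$. Apply (F1) with $\alpha_a$ on $[0,t]$ and $\beta_b$ on $[t,1]$. In the limit, $f_d(r)\ge rb-a$ whenever $a>a_t$ and $b<b_{1-t}$. This gives $f_d(r)\ge V(r)$, which is excluded.

So $m>0$, and $u_j$ is bounded in $L^2$. The kinetic term is lower semicontinuous under weak convergence of $u_j$ and uniform convergence of $m_j$. The growth term is convex and lower semicontinuous in $W^{1,1}$. Hence a minimizer exists.

Now let $(u,m)$ be any minimizer. Cauchy–Schwarz shows that $um$ is a positive constant. The function

$$F(s)=\inf\{A[u,n]:n(0)=1,\ n(1)=s\}$$

is convex and finite on $I$. Let $bs-a$ be any line supporting $F$ at $r$. Every line supporting $f_d$ at $r$ is such a line.

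With $g=\dot m/m$, define $\phi$ by $m(t)\phi(t)=a+\int_0^t(\frac12u^2+L(g))m$. Then $\phi(0)=a$, $\phi(1)=b$, and

$$\dot\phi=\tfrac12u^2-H(\phi)+e,\qquad e=L(g)+H(\phi)-g\phi\ge0 .$$

For $n(t)=\exp\int_0^tH'(\phi)$, differentiating $n\phi$ gives $A[u,n]=bn(1)-a-\int ne$. Since the line supports $F$, we get $e=0$ a.e. Thus $g=H'(\phi)$, and $(\phi,u)$ solves (2). $\square$

**Lemma A.5.** *Suppose $d>0$ and $f_d$ is convex. For each $r\in I$, there is a supporting extremal of length $d$ and ratio $r$. For $r\ne1$ it is unique, and its data $(a,q)$ are continuous on the set of such pairs $(d,r)$.*

*Proof.* Let $bs-a$ support $f_d$ at $r$. Suppose $a<a'<a_1$, and let $T<1$ be the blow-up time of $\alpha_{a'}$. Stay at rest with rate $H'(\alpha_{a'})$ until a time $t<T$. The mass is then $m(t)=H(a')/H(\alpha_{a'}(t))$, and the action is $m(t)\alpha_{a'}(t)-a'\le-a'$. Finish with rate $g_0$ and speed $d/(1-t)$, at cost $O(m(t))$. Letting $t\uparrow T$ gives $-a\le-a'$, a contradiction.

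So $a\ge a_1$, and by reversal $b\le b_1$. Hence $f_d(r)<V(r)$. Lemma A.4 gives a supporting extremal. It also shows that the supporting line is unique, because $\phi=(H')^{-1}(\dot m/m)$ is determined by the minimizer.

Pointwise convergence of differentiable convex functions to a differentiable convex function on an open interval implies locally uniform convergence of the derivatives (Rockafellar, 1970, Theorem 25.7). By (F4), $a$ and $b$ are therefore continuous in $(d,r)$. Conservation of $c$ gives

$$q^2(1-1/r)=2\big(rH(b)-H(a)\big),$$

which determines $q$ continuously when $r\ne1$. $\square$

**Proof that $d^*\ge\ell$.** Assume $\ell>0$, fix $r\in I$, and put $D=\{d\in(0,\ell):f_d(r)<V(r)\}$. We claim that $D=(0,\ell)$. This is clear unless $a_1$ and $b_1$ are both finite, so assume they are.

The set $D$ is open by (F4). By Lemmas A.3 and A.4, $f_d(r)\le rb_1-a_1<V(r)$ on $D$, so $D$ is also closed in $(0,\ell)$.

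To see that $D$ is nonempty, consider the resting path with rate $H'(\alpha_a)$. Its ratio is continuous in $a>a_1$, and equals $H(a)/H(\alpha_a(1))$ when $H(a)\ne0$. This tends to $0$ as $a\downarrow a_1$ and to $\infty$ as $a\to\infty$. Some $a$ therefore gives the ratio $r$, and

$$f_0(r)\le r\alpha_a(1)-a<rb_1-a_1 .$$

So $D$ contains all small $d$, which proves the claim.

Lemmas A.3 and A.4 now show that, for $0<d<\ell$, the function $f_d$ has a supporting line at every point of $I$. It is therefore convex. The same lemmas give the description of the minimizers.

**Proof that $d^*\le\ell$.** Let $\mathcal G$ be the set of data $(a,q)$ of supporting extremals with $\Lambda<d^*$ and $r\ne1$. By Lemma A.5, it is a continuous injective image of $(0,d^*)\times(I\setminus\{1\})$. By Brouwer's invariance of domain, $\mathcal G$ is open in $\mathbb R^2$.

Take any extremal with $\Lambda<d^*$. We show that it is supporting by shifting it in time. By reversal, assume $r\ge1$.

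Where $H'(\phi)=0$, we have $H(\phi)\le0$ and hence $\dot\phi>0$. So $H'(\phi(t))$ has at most one zero, and it passes there from negative to positive. Since $\int_0^1H'(\phi)=\log r\ge0$, it is positive for $t\ge1$ along the continued solution. Thus $p$ decreases strictly for $t\ge1$.

For these times $H(\phi)=cp-p^2/2$ is bounded, so $\phi$ is bounded above. It is also bounded below, because $\phi<0$ and $H'(\phi)>0$ imply $H(\phi)<0$ and $\dot\phi>0$. The solution therefore exists for all $t\ge0$.

Both $p$ and $H(\phi)$ converge as $t\to\infty$. So does $\phi$, since it stays on the increasing branch of $H$. The limit is an equilibrium of (2), hence of the form $(z,0)$ with $H(z)=0$.

Let $\xi_\tau$ be the extremal obtained from the time window $[\tau,\tau+1]$. The function $p$ is unimodal and $p(0)\ge p(1)$, so $p(\tau)>p(\tau+1)$ for $\tau>0$. Thus $\xi_\tau$ has ratio greater than one, and its length decreases in $\tau$. The set

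$$S=\{\tau>0:\xi_\tau\text{ is supporting}\}$$

is open because $\mathcal G$ is open. It is closed in $(0,\infty)$ by (F4).

For large $\tau$, the end values of $\xi_\tau$ are close to $z\in(a_1,b_1)$, and its length is small. Lemma A.2 gives a supporting extremal with the same $a$ and length. Its first component is uniformly bounded, so its initial speed is also small. Near $(z,0)$, the length is strictly increasing in $q$, because

$$\partial_q\Lambda(z,0)=\int_0^1e^{-H'(z)t}dt>0.$$

The two extremals therefore coincide, and $\tau\in S$.

It follows that $S=(0,\infty)$. By (F4), $\xi_0$ is supporting, and by Lemma A.1 it is stable. Hence $d^*\le\ell$.

**The static functional.** By (F4), $C_d$ is convex for every finite $d\le d^*$. So $\mathcal J$ is convex when $\operatorname{diam}\mathcal X\le d^*$.

Otherwise, two pairs of masses violate convexity of $C_d$ for some $d<\operatorname{diam}\mathcal X$. By (F4), they violate convexity of $C_{|x-y|}$ on a nonempty open subset of $\mathcal X^2$. Use these pairs as densities on that subset, and use $(1,e^{g_0})$ elsewhere. This violates convexity of $\mathcal J$. $\square$

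### A.3 Proof of Theorem 4.2

**Nonconvexity for $d>\pi\sqrt\sigma$.** Suppose $f_d$ is convex with $d>0$, and let $B>0$ satisfy $\sigma<1/B$. We prove that $d\le\pi/\sqrt B$.

By reversal, assume $\liminf_{g\to+\infty}\Psi(g)/g^2<1/B$. Then $g_+=\infty$. The inequality $H(g/B)\ge g^2/B-L(g)$ shows that $H(z)-Bz^2/2$ is unbounded above as $z\to+\infty$.

Consider the supporting extremals of Lemma A.5 as $r\to\infty$. Since $\log r\le H'(\max\phi)$, we have $\max\phi\to\infty$. Let $z(r)$ be the largest root of $2H(z)=c^2$. By (3), $z(r)\ge\max\phi$. It is continuous for large $r$, so it takes every sufficiently large value.

We next bound $\phi$ below. By convexity, $a$ and $b$ are nondecreasing in $r$, which settles the case where the minimum is at an endpoint. If the minimum is interior, it is the only interior turning point, by Lemma A.1 and (F2). Then $\max\phi=\max\{a,b\}$. Since $a\ge bs_0-f_d(s_0)$ for any fixed $s_0\in I$, this forces $a\ge0$ for large $r$. Comparison then gives $\phi\ge\alpha_0=0$.

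Thus $\phi\ge-K$ for some fixed $K\ge0$, and $\phi$ has at most two monotone pieces. By (3), for all large $z$,

$$d\le2\int_{-K}^{z}\frac{dy}{\sqrt{2(H(z)-H(y))}} .$$

Choose arbitrarily large $z$ at which $H(y)-By^2/2$ attains its maximum over $[0,z]$. The contribution of $[0,z]$ is at most

$$2\int_0^z\frac{dy}{\sqrt{B(z^2-y^2)}}=\frac\pi{\sqrt B}.$$

The contribution of $[-K,0]$ tends to zero. So $d\le\pi/\sqrt B$, and hence $d\le\pi\sqrt\sigma$. In particular, $\sigma=0$ implies $d^*=0$.

**Positivity of $d^*$ when $\sigma>0$.** In this case there is $M>0$ with $2H(z)\le M^2z^2$ for large $|z|$. Suppose that unstable extremals have lengths $\Lambda_j\to0$. Each has a turning point, where $\phi=z_j$, $p=c_j>0$ and $2H(z_j)=c_j^2$.

If $z_j$ has a bounded subsequence, these extremals are uniformly bounded by (F2). This contradicts $\Lambda_j^2\max H''(\phi)\ge\pi^2$.

After reversal and passage to a subsequence, we may therefore assume $z_j\to+\infty$. Since $H(z_j)>0$, convexity gives $\epsilon>0$ with $H(y)\ge\epsilon y$ for all large $y$. While $\phi\ge z_j/2$, (3) gives $|\phi'|\le c_j\le Mz_j$. Once $\Lambda_j<1/(2M)$, it follows that $\phi\ge z_j/2$ on the whole extremal. But then

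$$p\ge H(\phi)/c_j\ge\epsilon/(2M)\quad\text{on }[0,1],$$

which contradicts $\Lambda_j\to0$. So $\ell>0$, and Theorem 4.1 applies. $\square$

### A.4 Proof of Theorem 4.3

Since $g_0=0$, the function $H$ is positive away from $0$. Every extremal has $c>0$ and

$$2H(\phi)=p(2c-p).$$

Thus $p=2c$ exactly where $\phi=0$, and $\phi$ can cross zero only upwards. Turning points are the points where $p=c$.

Assume that $\Psi(g)/|g|$ is convex on each half-line. For $g=H'(z)\ne0$, we have $\frac d{dg}(L(g)/g)=H(z)/H'(z)^2$. Also $L(g)/g\to0$ as $g\to0$. The convexity assumption therefore gives

$$2HH''\le H'^2,\qquad 2H(z)\ge\Psi(H'(z)). \tag{8}$$

**Step 1: an unstable extremal has $\Gamma:=\max|H'(\phi)|>\log4$.** Put $G_0=\log4$ and suppose $\Gamma\le G_0$. Then $|\frac d{dt}\log p|\le G_0$, with strict inequality near $\phi=0$. So the time between a turning point and a zero of $\phi$ exceeds $(\log2)/G_0=1/2$.

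Between two turning points, Rolle's theorem gives $\dot p=0$, that is, $\phi=0$. Hence there is exactly one turning point, and it is interior by (F2). By reversal, assume $\phi>0$ there. Then $\phi'>0$ before it, and $\phi'<0<\phi$ after it.

Rescale $J$ so that the constant Wronskian $\phi'J'-\phi''J$ equals $c^2$. Then $(J/\phi')'=c^2/\phi'^2$. The first positive zero $x_1$ of $J$ lies after the turning point. On $\{\phi>0\}$, define

$$N=\frac{J-2H(\phi)/H'(\phi)}{\phi'} .$$

At the turning point, the Wronskian gives $H'J=c^2=2H$. The numerator is $C^1$ and vanishes there, while $\phi''\ne0$. So $N$ extends continuously across this point. Elsewhere, (3) and (8) give

$$N'=\frac{2HH''}{H'^2}-1\le0 .$$

Write $p_1<c$ for the speed at $x_1$. Then

$$N(x_1)=\frac{p_1(2c-p_1)}{H'(\phi(x_1))\,(c-p_1)}\ge\frac{c\,p_1}{G_0(c-p_1)}>0. \tag{9}$$

Note that $H(z)/H'(z)\to0$ as $z\downarrow0$. If $\phi(0)\ge0$, then $N(0+)\le0$, contradicting (9). So $\phi$ crosses zero at a time $t_0\in(0,1/2)$ and a position $x_0$. Put $w=2e^{-G_0t_0}\in(1,2)$.

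For $t\le t_0$ we have $p(t)\ge2ce^{-G_0(t_0-t)}\ge cw$. The function $p/(p-c)^2$ decreases for $p>c$, so

$$N(x_0+)=\int_0^{t_0}\frac{c^2p}{(p-c)^2}dt\le\frac c{G_0}\int_w^2\frac{dv}{(v-1)^2}<\frac c{G_0(w-1)} .$$

On the other hand, $p_1\ge2ce^{-G_0(1-t_0)}=c/w$. By (9), $N(x_1)\ge c/(G_0(w-1))$. This contradicts the monotonicity of $N$.

**Step 2: the length bound.** An unstable extremal has $p=c$ at some time $t_*$. Therefore

$$\Lambda\ge c\int_0^1e^{-\Gamma|t-t_*|}dt\ge c\,\frac{1-e^{-\Gamma}}\Gamma\ge\frac{3c}{4\Gamma}.$$

At a time when $g=H'(\phi)$ has modulus $\Gamma$, (3) and (8) give $c^2\ge\Psi(g)$. The lower bound on $d^*$ follows from Step 1 and Theorem 4.1.

**Step 3: optimality of $\log4$.** Suppose $\Psi(\pm G)<\infty$ with $G>\log4$, so that $g_+\ge G$ and $g_-\le-G$. Solve (2) from $(\phi,p)=(0,2c)$. The solution is bounded by (3), so it exists for all times.

Forward in time, $p$ decreases and reaches $c$ at the finite time

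$$\int_1^2\frac{dv}{vH'(\phi)},\qquad\text{where }\phi>0\text{ and }2H(\phi)=c^2v(2-v).$$

As $c\uparrow\infty$, this time decreases to $(\log2)/g_+<1/2$. The same argument applies backwards in time. For large $c$, the window $[-1/2,1/2]$ thus contains two interior turning points. The corresponding extremal is unstable by (F2), and Theorem 4.1 gives $d^*<\infty$. $\square$
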